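# The Price of Condorcet Consistency for the Metric Fairness of Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric distortion model, agents rank alternatives by unknown distances, and an agent's cost for a committee is the sum of her distances to its members. The *fairness ratio* of a committee is its worst-case approximation factor for the sum of the $k$ largest agent costs, over all $k$. A Condorcet winner has fairness ratio at most 3, the best guarantee available to a deterministic single-winner rule. We show that this fails for *Condorcet committees*, whose members each beat every non-member by majority. Their worst-case fairness ratio, over all committee sizes, is exactly $10/3$. Every deterministic Condorcet-consistent rule choosing $\ell$ winners has fairness ratio at least $10/3-O(1/\ell)$, while no Condorcet committee exceeds $10/3$. The previous upper bound was 5, from the additive relation between distortion and fairness of Goel, Hulett and Krishnaswamy. We also settle how far their bounds for recursive rules can be improved. Their bound of 7 for Recursive Copeland drops to 5, which is optimal among deterministic rules that use only the majority tournament. Their general loss of 2 from recursion cannot be replaced by a smaller constant.

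## 1 Introduction

Social choice rules are commonly judged in two ways. The axiomatic approach asks whether a rule respects principles such as Condorcet's, which says that an alternative preferred to every other by a majority should win. The distortion approach assumes that the rankings come from hidden costs and asks how well the rule approximates the best outcome. When the costs are distances in a metric space, the best factor that a deterministic single-winner rule can guarantee for the total cost is 3 [1, 8].

Total cost says little about how the costs are shared. The *fairness ratio* [10] therefore asks for a simultaneous approximation, over all $k$, of the sum of the $k$ largest agent costs. This covers the egalitarian objective ($k=1$), the utilitarian objective, and the objectives between them. For a single winner, the optimal fairness ratio is again 3 [8], and a Condorcet winner always achieves it. So respecting majorities does not weaken the best fairness guarantee.

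Goel, Hulett and Krishnaswamy [9] extended the fairness ratio to committees with additive costs and proved that it exceeds the distortion by at most 2. They deduced that applying a single-winner rule recursively raises its fairness ratio by at most 2. In particular, Recursive Copeland has fairness ratio at most 7, and they conjectured that the true value is smaller.

Condorcet's principle also extends to committees. If every member of a committee beats every non-member by majority, then that committee should be chosen [7]. Such a committee has distortion at most 3, so its fairness ratio is at most 5 by [9]. One might expect the true value to be 3, since each member has fairness ratio at most 3 against each non-member. However, a competing *committee* can balance its members against one another, so that no agent is far from all of them. Our main aim is to measure this effect exactly.

### 1.1 Our Results

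All rules are deterministic, committee costs are additive, and worst cases range over all numbers of agents and alternatives. The proofs are in the appendix.

**Fairness of Condorcet Committees.** We first show that respecting majorities forces a fairness ratio above 3.

**Result 1 (Theorem 1).** *Every Condorcet-consistent $\ell$-winner rule has fairness ratio at least $\frac{10\ell+4}{3\ell+4}$. So does the recursive version of every Condorcet-consistent single-winner rule.*

The bound exceeds 3 for $\ell\ge 9$ and tends to $10/3$. It holds already for the egalitarian objective. It uses only strict majorities, so tie-breaking cannot avoid it. Our main technical result is that no construction can go beyond this limit.

**Result 2 (Theorem 2).** *Every Condorcet committee, of any size, has fairness ratio at most $10/3$.*

Hence the optimal fairness ratio of Condorcet-consistent $\ell$-winner rules converges to $10/3$ as $\ell\to\infty$ (Corollary 4). Without the axiom, the matching argument of [8] gives 3.

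**Fairness of Recursive Rules.** We confirm the conjecture of [9] and give a matching lower bound for a whole class of rules.

**Result 3 (Theorem 5).** *For every $\ell$, Recursive Copeland has fairness ratio at most 5. No $\ell$-winner rule that depends only on the majority tournament does better.*

Thus Copeland loses nothing under recursion. Other rules can lose almost the full additive 2, even if they are optimal for a single winner.

**Result 4 (Theorem 6).** *The MatchingUncovered rule of [14] has fairness ratio 3. For $\ell\ge2$, its recursive version has fairness ratio at least $5-\frac{8}{\ell+2}$.*

### 1.2 Related Literature

Anshelevich, Bhardwaj and Postl [1] introduced metric distortion. They proved the lower bound of 3, and upper bounds of 3 for Condorcet winners and 5 for Copeland. Goel, Krishnaswamy and Munagala [10] defined the fairness ratio and showed that it is at most 5 for Copeland. Munagala and Wang [14] introduced the matching uncovered set. Gkatzelis, Halpern and Shah [8] proved that this set is nonempty through their PluralityMatching rule, which Kizilkaya and Kempe [12] later simplified.

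The closest precedent for Result 1 is also in [8]. There, Condorcet consistency is shown to be costly for a single winner when agents are assumed to be decisive, although it is free in general metric spaces. Our separation holds in general metric spaces and comes from electing several winners.

Condorcet committees were introduced by Gehrlein [7]. Aziz et al. [2] study their existence and complexity under the name *Gehrlein-stable* committees, and argue that they suit shortlisting. They differ from Condorcet winning sets, in which each agent is represented by her favorite member.

Our model is that of [9]. Additive committee costs have since been studied on the line [3] and in peer selection [5]. Caragiannis, Shah and Voudouris [4] instead charge each agent for her $q$-th closest member. Kizilkaya, Aggarwal and Micha [11] analyze recursive rules for a total cost with agent-specific position weights. Their bound of 7 for a weighted Recursive Copeland concerns that different objective, and we do not address it. For the fairness ratio of Condorcet committees, we know of no earlier bounds better than 3 and 5.

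## 2 Preliminaries

### 2.1 Social Choice Rules

An instance $\sigma$ consists of a set $\mathcal V$ of $N$ agents, a finite set $\mathcal C$ of alternatives, and a strict ranking $\succ_v$ for each agent $v$. We write $c\succeq_v t$ if $c=t$ or $c\succ_v t$. An $\ell$-winner rule selects a *committee* of $\ell$ alternatives.

We say that $c$ *beats* $t$ if at least $N/2$ agents prefer $c$ to $t$, and *strictly beats* $t$ if more than $N/2$ do. A committee is a *(strict) Condorcet committee* if each member (strictly) beats each non-member. A strict Condorcet committee is the only Condorcet committee of its size. A rule is *Condorcet-consistent* if it selects the strict Condorcet committee whenever there is one. It is a *tournament rule* if, on instances without pairwise ties, its output depends only on who beats whom.

We use the following rules. Ties are broken by a fixed order on the alternatives.

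- **Copeland** selects an alternative with the most pairwise victories.
- **PluralityMatching** [8] selects an alternative $c$ for which there is a permutation $\pi$ of $\mathcal V$ with $c\succeq_v\mathrm{top}(\pi(v))$ for all $v$. Here $\mathrm{top}(w)$ is the first choice of $w$. Such a $c$ always exists [8, Corollary 1].
- **MatchingUncovered** [14] selects the first alternative $c$ with the following property. For each $t\neq c$ there is a permutation $\pi$ of $\mathcal V$ such that every agent $v$ has a *witness* $y\in\mathcal C$ with $c\succeq_v y\succeq_{\pi(v)}t$. The PluralityMatching winner has this property, so the rule is well defined.
- **Recursive $f$** [9] runs the single-winner rule $f$ for $\ell$ rounds, deleting the winner after each round, and returns the $\ell$ winners.

### 2.2 Metric Costs

Costs are given by a metric $d$ on $\mathcal V\cup\mathcal C$, in which distinct points may be at distance zero. The metric is *consistent* with $\sigma$ if $c\succ_v t$ implies $d(v,c)\le d(v,t)$.

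A nonnegative table of agent–alternative distances extends to a metric whenever it satisfies the quadrilateral inequalities $d(v,c)\le d(v,t)+d(w,t)+d(w,c)$ [10]. These hold if, for every two agents $v,w$, there is a number $\Delta$ with

$$|d(v,c)-d(w,c)|\le\Delta\le d(v,c)+d(w,c)\qquad\text{for all }c\in\mathcal C. \tag{1}$$

Adding a nonnegative constant to one agent's row preserves both the quadrilateral inequalities and consistency.

### 2.3 Distortion and Fairness

For a set $S$ of alternatives, let

$$d(v,S)=\sum_{c\in S}d(v,c),\qquad \phi_k(S)=\max_{V\subseteq\mathcal V,\ |V|=k}\ \sum_{v\in V}d(v,S).$$

The *fairness ratio* $\mathrm{fairness}(S,\sigma)$ is the least $\beta$ such that $\phi_k(S)\le\beta\,\phi_k(T)$ for all consistent metrics, all $1\le k\le N$, and all $T$ with $|T|=|S|$. The *distortion* is defined in the same way using only $k=N$. For a rule, we take the supremum over instances.

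## 3 Fairness of Condorcet Committees

### 3.1 The Lower Bound

**Theorem 1.** *For every $\ell$, there is an instance $\sigma$ with $2\ell$ alternatives and a strict Condorcet committee $S$ of size $\ell$ such that*

$$\mathrm{fairness}(S,\sigma)\ \ge\ \frac{10\ell+4}{3\ell+4}\ =\ \frac{10}{3}-\frac{28}{9\ell+12}.$$

*The bound holds already for $k=1$. On this instance, Recursive $f$ selects $S$ for every Condorcet-consistent single-winner rule $f$.*

Table 1 gives the instance. The competing committee is $T=Y\cup Z$, where $Y=\{y_1,\dots,y_j\}$, $j=\lceil 3\ell/4\rceil$ and $|Z|=\ell-j$.

| Agent | Copies | Ranking | $S$ | $Y$ | $Z$ |
|---|---|---|---|---|---|
| $A$ | $2j-2$ | $Z\succ S\succ Y$ | 2 | 2 | 0 |
| $B_i$, $1\le i\le j$ | 2 each | $Y\setminus\{y_i\}\succ S\succ y_i\succ Z$ | 3 | 3 for $y_i$, otherwise 1 | 3 |
| $v$ | 1 | $Y\succ Z\succ S$ | $5+\frac2\ell$ | $1+\frac2\ell$ | $3+\frac2\ell$ |

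**Table 1.** Rankings, and distances to each member of $S$, $Y$ and $Z$. All agents order $S$ in the same way.

The majorities against $Y$ and against $Z$ are almost disjoint. Mixing $Y$ and $Z$ in the proportion $3:1$ gives every agent a cost of about $3\ell/2$, whereas $v$ pays about $5\ell$ for $S$. The effect is visible in small elections. For $\ell=6$ there are 19 agents, each of whom pays 10 for $T$, and $v$ pays 32 for $S$.

### 3.2 A Matching Upper Bound

**Theorem 2.** *For every instance $\sigma$ and every Condorcet committee $S$, strict or not,*

$$\mathrm{fairness}(S,\sigma)\le\frac{10}{3}.$$

The proof compares one member $c$ of $S$ with a random member $t$ of the competing committee. For large $k$, averaging over the agents is enough. The difficult range is $k\le N/3$, because the majority supporting $c$ may change arbitrarily with $t$.

In that range we give each agent a score that is an affine function of a parameter $x$. The majority condition keeps the average score high for every $x$ on a half-line. By continuity, at some $x$ there are two high-scoring agents. One prefers $c$ to most of the competitors, and the other prefers most of the competitors to $c$. They play the roles of $A$ and $B_i$ in Table 1. If the ratio exceeded $10/3$, no distance between these two agents would satisfy the triangle inequality.

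### 3.3 The Price of Condorcet Consistency

To turn Theorem 2 into a rule, we need a fallback for instances with no Condorcet committee. The next lemma is a routine extension of the single-winner argument in [8], and we claim no novelty for it.

**Lemma 3.** *Recursive PluralityMatching has fairness ratio at most 3.*

Consider the rule that returns a Condorcet committee when one exists and uses this fallback otherwise. It gives the upper bound below, and Theorem 1 gives the lower bound.

**Corollary 4.** *The infimum $F(\ell)$ of the fairness ratios of Condorcet-consistent $\ell$-winner rules satisfies*

$$\frac{10}{3}-\frac{28}{9\ell+12}\le F(\ell)\le\frac{10}{3}.$$

*For $\ell\ge9$, every such rule therefore has a larger fairness ratio than Recursive PluralityMatching.*

## 4 Fairness of Recursive Rules

If $f$ has fairness ratio at most $\beta$, then Recursive $f$ has fairness ratio at most $\beta+2$ [9]. For Copeland, the additive term is unnecessary.

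**Theorem 5.** *For every $\ell$, Recursive Copeland has fairness ratio at most 5, and every $\ell$-winner tournament rule has distortion at least 5. In particular, the fairness ratio of Recursive Copeland is exactly 5.*

The reason is that the distance from a Copeland winner to any alternative $t$ is at most four times the *average* agent cost of $t$. Averages add up over the members of a committee, whereas sums of the $k$ largest costs need not.

For general $f$, the constant 2 cannot be lowered.

**Theorem 6.** *MatchingUncovered has fairness ratio 3. For every $\ell\ge2$, Recursive MatchingUncovered has fairness ratio at least $5-\frac8{\ell+2}$.*

Comparing this with Lemma 3 shows where the loss arises. PluralityMatching uses one permutation against all opponents, while MatchingUncovered may use a different one against each. This makes no difference to the single-winner guarantee. For large committees it is the difference between 3 and 5.

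## 5 Conclusion

The worst-case fairness ratio of Condorcet committees, over all sizes, is exactly $10/3$. For large committees, Condorcet consistency is therefore incompatible with the best fairness guarantee, although it is compatible with a guarantee close to 3. Among the bounds of [9], the 7 for Recursive Copeland improves to 5 and no further, and the general additive loss of 2 is asymptotically tight. We have not determined $F(\ell)$ for each fixed $\ell$. In particular, the smallest size at which a Condorcet committee can have fairness ratio above 3 lies between 2 and 6.

## A All Proofs

### A.1 Proof of Theorem 1

First omit the terms $2/\ell$ from Table 1. Then (1) holds with

- $\Delta=0$ between two copies of $A$;
- $\Delta=3$ between $A$ and an agent of any other type;
- $\Delta=2$ for all remaining pairs.

Adding $2/\ell$ to the row of $v$ therefore gives a metric. It is consistent with the listed rankings.

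There are $4j-1$ agents. Each member of $S$ is preferred to $y_i$ by the $2j$ agents of types $A$ and $B_i$. It is preferred to each member of $Z$ by the $2j$ agents of types $B_1,\dots,B_j$. So $S$ is a strict Condorcet committee. Since the agents agree on the order of $S$, its first remaining member is a strict Condorcet winner in each round of a recursive rule.

The costs for $T=Y\cup Z$ are

$$d(A,T)=2j,\qquad d(B_i,T)=d(v,T)=3\ell-2j+2.$$

For $j=\lceil3\ell/4\rceil$, both are at most $3\ell/2+2$. As $d(v,S)=5\ell+2$, we get $\phi_1(S)/\phi_1(T)\ge(10\ell+4)/(3\ell+4)$. ∎

### A.2 Proof of Theorem 2

Fix a consistent metric, a committee $T\ne S$ of the same size, and $k$. Let $\kappa=k/N$, and let $V$ be a set of $k$ agents attaining $\phi_k(S)$.

We use the following elementary fact. If $\mu_w,u_w\ge0$ and $\bar u$ is the average of the $k$ largest $u_w$, then

$$\sum_w\mu_wu_w\le\max\Big\{k\max_w\mu_w,\ \sum_w\mu_w\Big\}\,\bar u. \tag{2}$$

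Indeed, among weights in $[0,1]$ of total at most $k$, it is best to put weight 1 on the $k$ largest entries.

#### The range $\kappa\ge 5/12$

Fix $c\in S\setminus T$ and $t\in T\setminus S$. Let $H$ be the set of agents who prefer $c$ to $t$, and put

$$R=d(c,t),\qquad b=|V\cap H|,\qquad \alpha=\sum_{w\in V}d(w,t),\qquad \alpha'=\sum_{w\notin V}d(w,t).$$

We have $|H|\ge N/2$, and each $w\in H$ has $d(w,t)\ge R/2$. Hence

$$\alpha\ge \frac{bR}2,\qquad \alpha'\ge\frac{(|H|-b)R}2,\qquad \sum_{v\in V}d(v,c)\le\alpha+(k-b)R.$$

We will find weights $\mu_w\ge 0$, independent of $c$ and $t$, such that

$$\sum_{v\in V}d(v,c)\le\sum_w\mu_w\,d(w,t). \tag{3}$$

Suppose $5/12\le\kappa\le3/4$, and write $x^+=\max\{x,0\}$. Then

$$4\kappa\alpha'+(4\kappa-2)^+\alpha\ \ge\ 2\kappa(N/2-b)R+(2\kappa-1)bR\ =\ (k-b)R.$$

So (3) holds with $\mu_w=1+(4\kappa-2)^+$ on $V$ and $\mu_w=4\kappa$ elsewhere. These weights sum to $k\max\{5-4\kappa,3\}\le10k/3$.

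Suppose instead that $\kappa>3/4$. Using $b\ge k+|H|-N$ and $\alpha+\alpha'\ge NR/4$, we get

$$(k-b)R-\alpha'\le\Big(k-\frac b2-\frac{|H|}2\Big)R\le\frac{kR}2\le2\kappa(\alpha+\alpha').$$

So (3) holds with $\mu_w=1+2\kappa$ for all $w$. These weights sum to $k(2+1/\kappa)\le10k/3$.

In both cases all weights are at most 3. They are at least 1 on $V$, so (3) also holds when $c=t$. Sum (3) along a bijection from $S$ to $T$ that fixes $S\cap T$, and apply (2). This gives $\phi_k(S)\le\frac{10}3\phi_k(T)$.

#### Setup for $\kappa<5/12$

Fix $c\in S\setminus T$, and let $T'=T\setminus S$. Below, $\mathbb E$ and $\Pr$ refer to a uniformly random $t\in T'$. For each agent $w$, define

$$r_w=d(w,c),\qquad a_w=\mathbb E\,d(w,t),\qquad H_w=\{t\in T':c\succ_wt\},\qquad p_w=\Pr(H_w).$$

Every $t$ lies in $H_w$ for at least half of the agents, so $\sum_w p_w\ge N/2$. Also $d(w,t)\ge r_w$ on $H_w$, so

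$$p_wr_w\le a_w. \tag{4}$$

Let $M$ be the average of the $k$ largest $a_w$, and let $G=\frac1k\sum_{v\in V}(r_v-a_v)$. We will prove

$$G\le\tfrac73M. \tag{5}$$

This suffices. Multiplying (5) by $k$ and summing over the $|T'|$ choices of $c$ gives

$$\sum_{v\in V}\big(d(v,S)-d(v,T)\big)\le\tfrac73\phi_k(T')\le\tfrac73\phi_k(T),$$

and hence $\phi_k(S)\le\frac{10}3\phi_k(T)$.

#### The range $1/3<\kappa<5/12$

Let $\beta=\frac1k\sum_{v\in V}p_v$. The difference $d(v,c)-d(v,t)$ is at most 0 when $t\in H_v$. For any agent $w$, it is always at most $d(c,t)\le r_w+d(w,t)$. Hence $G\le(1-\beta)r_w+a_w$. Together with (4), this gives

$$q_wG\le(1-\beta+q_w)\,a_w\qquad\text{whenever }0\le q_w\le p_w. \tag{6}$$

If $\beta\ge1/3$, choose such $q_w$ with $\sum_wq_w=N/2$. Summing (6) and applying (2),

$$\frac N2\,G\le\max\Big\{\frac{5k}3,\frac{7N}6\Big\}M=\frac{7N}6M,$$

which is (5).

If $\beta<1/3$, use only the agents outside $V$, and choose $q_w$ with $\sum_{w\notin V}q_w=N/2-k\beta>0$. Summing (6), applying (2) and dividing by $N$,

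$$\big(\tfrac12-\kappa\beta\big)G\le\max\big\{\kappa(2-\beta),\ \tfrac32-\kappa-\beta\big\}M.$$

Both terms in the maximum are at most $\frac73(\frac12-\kappa\beta)$. For the first, this follows from $\kappa(2+\frac43\beta)\le\frac5{12}\cdot\frac{22}9<\frac76$. For the second, it follows from $\frac13\le\kappa\le\frac37$. So (5) holds.

#### The range $\kappa\le1/3$

Adding $\varepsilon>0$ to all agent–alternative distances leaves $G$ unchanged and raises $M$ by $\varepsilon$. It is therefore enough to prove (5) when all $a_w$ are positive. Scale so that the $k$-th largest $a_w$ equals 1, and put $e_w=(a_w-1)^+$. Then $M\ge1$ and $\sum_we_w=k(M-1)$.

Suppose, for a contradiction, that $G>\frac73M$. Since $\kappa\le1/3$,

$$\frac G2>\frac76+\frac72\cdot\frac1N\sum_we_w. \tag{7}$$

Define

$$R_t=\frac1k\sum_{v\in V}\big(d(v,c)-d(v,t)\big),\qquad x_0=\frac1{2k}\sum_{v\in V}r_v.$$

Then $\mathbb ER_t=G$ and $R_t\le2x_0\le G+M$. Moreover, $R_t\le d(c,t)\le r_w+d(w,t)$ for every agent $w$. Taking expectations gives $r_w\ge G-1-e_w$. Since $G>7/3$ and $G-M>4/3$, it follows that

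$$r_w>\tfrac43-e_w,\qquad x_0-r_w\le\tfrac{M-G}2+1+e_w<\tfrac13+e_w. \tag{8}$$

**Step 1: Scores.** For $x\ge x_0$, let

$$s_w(x)=(2p_w-1)x+\mathbb E\big[\mathbf 1_{t\notin H_w}R_t\big].$$

Call $w$ *active at $x$* if $s_w(x)>\frac76+\frac72e_w$.

Let $\eta_t\ge1/2$ be the fraction of agents with $t\in H_w$. Because $R_t\le 2x$, the average score is

$$\mathbb E\Big[\frac{R_t}2+(2\eta_t-1)\Big(x-\frac{R_t}2\Big)\Big]\ge\frac G2.$$

By (7), some agent is active at every $x\ge x_0$.

Next define the slack

$$X_w=\mathbb E\big[\mathbf 1_{t\notin H_w}(r_w+d(w,t)-R_t)\big]\ge0.$$

Since $\mathbb E[\mathbf 1_{t\notin H_w}d(w,t)]\le a_w-p_wr_w$, we have $s_w(x)\le(2p_w-1)(x-r_w)+a_w-X_w$. So an agent active at $x$ satisfies

$$(2p_w-1)(x-r_w)>\tfrac16+\tfrac52e_w+X_w. \tag{9}$$

**Step 2: Choosing two agents.** We claim that no agent with $p_w\ge1/2$ is active at $x_0$. Suppose $w$ is such an agent, and write $z=2p_w-1$ and $e=e_w$. By (8) and (9),

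$$z>\frac{1+15e}{2+6e}.$$

As $z\le1$, this forces $e<1/9$. Then (4) and (8) give $z<\frac{2+9e}{4-3e}$. The two bounds are incompatible, because

$$(1+15e)(4-3e)-(2+9e)(2+6e)=27e-99e^2\ge0.$$

Let $I_+$ be the set of $x\ge x_0$ at which some agent with $p_w\ge1/2$ is active. Define $I_-$ in the same way for $p_w<1/2$. Both sets are relatively open, and together they cover $[x_0,\infty)$. The claim shows that $x_0\in I_-$. All large $x$ lie in $I_+$, since $s_w(x)\to-\infty$ when $p_w<1/2$. By connectedness, the two sets intersect.

Fix $x$ in the intersection, and agents $A,B$ active at $x$ with $p_A\ge1/2>p_B$. From now on, write

$$z=2p_A-1,\qquad z'=1-2p_B,\qquad \bar z=\max\{z,z'\},\qquad e=e_A,\qquad X=X_B,$$

$$h=x-r_A,\qquad h'=r_B-x,\qquad g=h+h'=r_B-r_A.$$

By (9), (8) and (4), the numbers $z,z',h,h'$ are positive, and

$$zh>\tfrac16+\tfrac52e,\qquad z'h'>\tfrac16+X,\qquad \tfrac43-e<r_A\le\frac{2(1+e)}{1+z}. \tag{10}$$

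**Step 3: We have $z'<1/2$.** Note that $\Pr(H_A\cap H_B)\ge(p_A+p_B-1)^+=(\bar z-z')/2$, and that $d(A,t)\ge r_A$ on this set. Using $R_t\le r_A+d(A,t)$ in the score of $B$, we get

$$\frac76<s_B(x)\le-z'(r_A+h)+\frac{1+z'}2\,r_A+(1+e)-\frac{\bar z-z'}2\,r_A.$$

The total coefficient of $r_A$ is $(1-\bar z)/2$. The upper bound on $r_A$ in (10) therefore gives

$$z'h<e-\frac16+\theta(1+e),\qquad\text{where }\theta=\frac{1-\bar z}{1+z}. \tag{11}$$

Suppose $z'\ge1/2$. Then (10) and (11) imply

$$\frac{1+2z}{12z}+\frac5{4z}\,e<\theta+(1+\theta)e. \tag{12}$$

For the coefficients of $e$, we have $1+\theta\le\frac2{1+z}\le\frac5{4z}$. For the constant terms, consider $(1+2z)(1+z)-12z(1-\bar z)$.

- If $z\le1/2$, it is at least $(1-z)(1-2z)\ge0$, since $\bar z\ge1/2$.
- If $z\ge1/2$, it is at least $(2z-1)(7z-1)\ge0$, since $\bar z\ge z$.

Thus $\theta\le\frac{1+2z}{12z}$, which contradicts (12). So $z'<1/2$.

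**Step 4: The triangle inequality between $A$ and $B$.** Let $\Delta=d(A,B)$, and define

$$U_t=d(A,t)+\tfrac12\mathbf 1_{t\notin H_B}\big(r_B+d(B,t)-R_t\big)\ \ge\ 0.$$

Then

$$\mathbb EU_t\le1+e+X/2. \tag{13}$$

There are three pointwise lower bounds on $U_t$.

- For $t\in H_A$, we have $U_t\ge r_A$.
- For $t\in H_B$, we have $U_t\ge d(B,t)-\Delta\ge r_B-\Delta$.
- For $t\notin H_B$, the bound $R_t\le r_A+d(A,t)$ gives $U_t\ge\frac12\big(g+d(A,t)+d(B,t)\big)\ge\frac12(g+\Delta)$.

Let $0\le\omega\le\min\{p_B,(1-p_B)/2\}$. Select probability mass $\omega$ inside $H_B$ and mass $2\omega$ outside $H_B$, splitting atoms if necessary. When the last two bounds are integrated over the selected mass, $\Delta$ cancels. We obtain

$$\mathbb EU_t\ge\omega(r_B+g)=\omega(r_A+2g). \tag{14}$$

Suppose also that

$$\Pr(H_B\setminus H_A)\le\omega\qquad\text{and}\qquad\Pr(t\notin H_A\cup H_B)\le2\omega.$$

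Then the selected mass can be chosen to contain the complement of $H_A$. The remaining mass $1-3\omega$ lies in $H_A$, so

$$\mathbb EU_t\ge(1-2\omega)r_A+2\omega g. \tag{15}$$

**Step 5: The contradiction.** We consider three cases.

*Case 1: $z\le1/2$ and $z'\le1/3$.* Take $\omega=(1-p_B)/2=(1+z')/4$, which is at most $p_B$. By (10), $r_A+2h>2+9e$ and $2h'>\frac1{3z'}+6X$. Hence (14) gives

$$\mathbb EU_t>\frac{1+z'}4\Big(2+\frac1{3z'}\Big)+\frac94e+\frac32X=1+\frac{(1-2z')(1-3z')}{12z'}+\frac94e+\frac32X.$$

This contradicts (13).

*Case 2: $z\le1/2$ and $1/3<z'<1/2$.* Take $\omega=(1-\bar z)/2=\min\{1-p_A,p_B\}$. The conditions for (15) hold because $p_B<1/3$ and $1-p_A\le1/2\le2\omega$. By (10), $g>(\frac13+\frac52e+X)/\bar z$. Since $\bar z\le1/2$,

$$\mathbb EU_t>\bar z\Big(\frac43-e\Big)+\frac{1-\bar z}{\bar z}\Big(\frac13+\frac52e+X\Big)\ge1+\frac{(2\bar z-1)^2}{3\bar z}+2e+X.$$

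This again contradicts (13).

*Case 3: $z>1/2$.* Now $1-p_A<1/4<p_B<1/2$, so (15) applies with $\omega=1/4$. It gives $\mathbb EU_t\ge(x+h')/2$. Combining this with (13) and $h'>\frac1{6z'}+X$,

$$x+\frac1{6z'}<2+2e. \tag{16}$$

Since $R_t\le2x$, we have $x\ge s_A(x)>\frac76+\frac72e$. Also $\frac1{6z'}>\frac13$. Thus (16) forces $e<1/3$.

Here $\bar z=z$, so (11) reads

$$6z'h<\frac{D}{1+z},\qquad\text{where }D=5+12e-7z.$$

In particular, $D>0$ and $\frac1{6z'}>h(1+z)/D$. Substitute this and $x>\frac43-e+h$ into (16) to get

$$\frac{6h(1+2e-z)}D<\frac23+3e.$$

By (10), $6h>(1+15e)/z$. Hence the quantity

$$P=(1+15e)(1+2e-z)-zD\big(\tfrac23+3e\big)$$

is negative. Expanding in powers of $e$,

$$P=\tfrac13(2z-1)(7z-3)+e(1-z)(17-21z)+e^2(30-36z).$$

If $1/2<z\le4/5$, all three terms are nonnegative. If $4/5<z\le1$, we use

$$7z-3\ge2,\qquad 17-21z\ge-4,\qquad 30-36z\ge-30\big(z-\tfrac45\big),\qquad e<\tfrac13$$

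to obtain

$$P\ge\tfrac23(2z-1)-\tfrac43(1-z)-\tfrac{10}3\big(z-\tfrac45\big)=\tfrac23(1-z)\ge0.$$

Either way we have a contradiction. This proves (5), and with it the theorem. ∎

### A.3 Proof of Lemma 3

Let $S$ be the output, let $T\ne S$ have the same size, and put $T'=T\setminus S$. When $c\in S\setminus T$ is elected, all of $T'$ is still available. Take $\pi$ and $\mathrm{top}$ from that round. For every agent $v$ and every $t\in T'$,

$$d(v,c)\le d\big(v,\mathrm{top}(\pi(v))\big)\le d(v,t)+2d(\pi(v),t).$$

Average over $t\in T'$ and sum over any set $V$ of $k$ agents. Since $\pi(V)$ also has $k$ elements, we get $\sum_{v\in V}d(v,c)\le\big(\sum_{v\in V}d(v,T')+2\phi_k(T')\big)/|T'|$. Summing over $c\in S\setminus T$ and adding the members of $S\cap T$,

$$\sum_{v\in V}d(v,S)\le\sum_{v\in V}d(v,T)+2\phi_k(T')\le3\phi_k(T).\qquad∎$$

### A.4 Proof of Theorem 5

*Upper bound.* Let $c$ be a Copeland winner, let $t\neq c$, and put $R=d(c,t)$. We claim that

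$$R\le\frac4N\sum_wd(w,t). \tag{17}$$

We use the same per-agent estimates as the single-winner analyses in [1, 14].

If $c$ beats $t$, then at least half of the agents have $2d(w,t)\ge R$, and (17) follows. Otherwise, since $c$ has maximum out-degree in the majority tournament, it beats some $y$ that beats $t$. Let $L=d(y,t)$. Agents with $y\succ_wt$ have $2d(w,t)\ge L$, which proves (17) if $L\ge R$.

So suppose $L<R$. Agents with $c\succ_wy$ satisfy

$$R\le d(w,y)+d(w,t)\le2d(w,t)+L.$$

Agents with both preferences prefer $c$ to $t$, so they have $2d(w,t)\ge R$. Every agent therefore satisfies

$$2d(w,t)\ge(R-L)\,\mathbf 1_{c\succ_wy}+L\,\mathbf 1_{y\succ_wt}.$$

Averaging over the agents proves (17).

Now let $S$ be the output of Recursive Copeland, and let $|T|=\ell$. Pair $S\setminus T$ with $T\setminus S$ arbitrarily. In each pair $(c,t)$, the alternative $t$ was available when $c$ won, so (17) applies. For every agent $v$, it follows that

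$$d(v,S)\le d(v,T)+\frac4N\sum_wd(w,T)\le d(v,T)+\frac4k\phi_k(T).$$

Summing over any $k$ agents gives $\phi_k(S)\le5\phi_k(T)$.

*Lower bound.* By Erdős's probabilistic argument [6], there is a tournament in which every set of $\ell$ vertices has $\ell$ other vertices that each beat all of it. Indeed, a uniformly random tournament on $m$ vertices fails to have this property with probability at most

$$\binom m\ell\Pr\big[\mathrm{Bin}(m-\ell,2^{-\ell})<\ell\big],$$

which tends to 0 as $m\to\infty$.

Every tournament is the strict majority relation of some instance [13]. Let $\sigma_0$ be such an instance for this tournament, and let $S$ be the rule's output on it. Choose a set $T$ of $\ell$ alternatives that each beat all of $S$, and let $Y$ contain the remaining alternatives.

Add $n$ agents with ranking $T\succ S\succ Y$ and $n$ agents with ranking $Y\succ T\succ S$. The two groups use opposite orders inside each block. They cancel on all pairs except those in $T\times S$, where they agree with the tournament. So the rule still outputs $S$.

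We use the distances from the standard tight example for Copeland [1]. The distances to members of $T,S,Y$ are $0,2,2$ for the first group and $1,3,1$ for the second. The agents of $\sigma_0$ are at distance 3 from every alternative.

These distances are consistent. They satisfy (1) with $\Delta=0$ for identical rows, $\Delta=1$ between the two new groups, and $\Delta=3$ between old and new agents. As $n\to\infty$, the ratio of the total costs of $S$ and $T$ tends to $(2+3)/(0+1)=5$.

Finally, Recursive Copeland is a tournament rule, and the fairness ratio is at least the distortion. So its fairness ratio is exactly 5. ∎

### A.5 Proof of Theorem 6

If $c\succeq_vy\succeq_{\pi(v)}t$, then $d(v,c)\le d(v,y)\le d(v,t)+2d(\pi(v),t)$. Summing over any $k$ agents shows that MatchingUncovered has fairness ratio at most 3. No deterministic single-winner rule has distortion below 3 [1], so the ratio is exactly 3.

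For the recursive rule, take alternatives $S=\{c_1,\dots,c_\ell\}$, $T=\{t_1,\dots,t_\ell\}$ and $y$, with $c_1,\dots,c_\ell$ first in the tie-breaking order. There are $\ell+1$ agents. With indices modulo $\ell$, their rankings are

$$w_i:\quad t_{i+1}\succ\dots\succ t_{i-1}\succ c_1\succ\dots\succ c_\ell\succ t_i\succ y\qquad(1\le i\le\ell),$$

$$v:\quad y\succ t_1\succ\dots\succ t_\ell\succ c_1\succ\dots\succ c_\ell.$$

We show by induction that round $s$ elects $c_s$. Against $t_j$, use the following permutation:

- $\pi(v)=w_j$, with witness $c_s$;
- $\pi(w_{j+1})=v$, with witness $y$, the first choice of $v$;
- $\pi(w_i)=w_{i-1}$ for $i\ne j+1$, with witness $t_i$, the first choice of $w_{i-1}$.

The same permutation and witnesses work against $y$ and against the other remaining members of $S$, since $w_j$ ranks all of these below $c_s$. So $c_s$ qualifies, and it is first in the tie-breaking order. The recursive rule thus returns $S$.

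Let $w_i$ be at distance 1 from each member of $T\setminus\{t_i\}$ and at distance 3 from all other alternatives. Let $v$ be at distance 1 from each member of $T\cup\{y\}$ and at distance 5 from each member of $S$. These distances are consistent and satisfy (1) with $\Delta=2$.

Now add $2/\ell$ to the row of $v$. Every agent then pays $\ell+2$ for $T$, while $v$ pays $5\ell+2$ for $S$. Hence

$$\frac{\phi_1(S)}{\phi_1(T)}=\frac{5\ell+2}{\ell+2}=5-\frac8{\ell+2}.\qquad∎$$
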